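# Overlapping Communities in Popularity Adjusted Block Models are Rulings of a Segre Variety

Claude

*Autonomous unpublished manuscript*

## Abstract

Koo, Tang and Trosset showed that the communities of a Popularity Adjusted Block Model (PABM) are orthogonal subspaces of a latent space with an indefinite inner product. We ask what becomes of these subspaces when vertices may belong to several communities. Orthogonality is lost, but the subspaces extend to a continuous family that rules a Segre variety, and inner products with any one member of the family reveal every membership vector. The variety has a second ruling, which exchanges memberships with popularities. For regular models we determine exactly when this exchange destroys identifiability. We then give a polynomial-time algorithm, without tuning parameters, that estimates all memberships uniformly at the minimax rate $\sqrt{\log n/(n\rho_n)}$, where $n\rho_n$ is the order of the degrees. It succeeds down to a distance of this same order from the nonidentifiable models, below which no estimator is uniformly consistent. Finally, a single mixed vertex suffices to recover scale factors of the popularities that the ordinary PABM leaves unidentifiable.

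## 1 Introduction

The Stochastic Block Model assumes that each vertex has one community and that the vertices of a community behave alike. Each assumption has been relaxed in its own literature. This paper relaxes both at once.

The Popularity Adjusted Block Model (PABM) of Sengupta and Chen (2018) relaxes the second assumption. Vertex $i$ has a popularity $\lambda_{ik}$ in each of $K$ communities, and it is adjacent to $j$ with probability proportional to $\lambda_{i\ell}\lambda_{jk}$ when $i$ belongs to $k$ and $j$ belongs to $\ell$. The mixed membership model of Airoldi et al. (2008) relaxes the first. Each vertex has a distribution over the communities and draws a fresh role from it for every potential edge.

Both models are Generalized Random Dot Product Graphs (GRDPGs), meaning that their edge probabilities are indefinite inner products of latent vectors. With mixed memberships, the vectors fill a simplex in $\mathbb R^K$ (Rubin-Delanchy et al., 2022). For the PABM, Koo, Tang and Trosset (2021) showed that they lie on $K$ orthogonal subspaces of $\mathbb R^{K^2}$, and that the inner product is given by a permutation matrix. Their Orthogonal Spectral Clustering (OSC) rests on this orthogonality.

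What lies between those subspaces, and can a vertex located there be assigned its memberships? To our knowledge the question has not been studied. Neither geometry answers it. Mixed vertices destroy the orthogonality that OSC uses, and the pure vertices of a community fill a subspace instead of sitting at the corner of a simplex.

Our answer uses the permutation matrix in place of orthogonality. Section 2 describes the latent configuration and characterizes identifiability. Section 3 derives algorithms for the memberships and the popularities. Section 4 shows that the rate for the memberships, and the separation it requires, are optimal up to constants. Section 5 concludes. Theorems 1 and 2 are proved where they are stated, and the remaining proofs are in the Appendix.

## 2 Mixed PABMs are Doubly Ruled

### 2.1 Notation and Scope

Let $A$ be the adjacency matrix of a simple graph on $[n]$ with independent edges and $\Pr(A_{ij}=1)=P_{ij}$ for $i<j$. The matrix $P$ retains the diagonal given by the model's formula. The number $K\ge2$ is fixed and known, and $\Delta$ is the probability simplex in $\mathbb R^K$.

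We write $\circ$ for the entrywise product, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $u\odot v=(uv^\top+vu^\top)/2$. The orthogonal projection onto a subspace $\mathcal S$ is $\mathbb P_{\mathcal S}$. The distance between two subspaces of equal dimension is the largest distance from a unit vector of one to the other.

We identify $\mathbb R^{K^2}$ with the $K\times K$ matrices through $a\otimes b=ab^\top$. The permutation matrix of Koo et al. is then transposition:
$$\Pi(a\otimes b)=b\otimes a.$$
The set $\Sigma$ of matrices of rank at most one is the cone over the Segre variety. It is the zero set of the $2\times2$ minors.

### 2.2 A Probability Model for Overlapping Communities

Suppose that, for each pair $\{i,j\}$, vertex $i$ draws a role $k\sim z_i$, vertex $j$ draws a role $\ell\sim z_j$, and an edge appears with the PABM probability $\rho_n\lambda_{i\ell}\lambda_{jk}$. Averaging over the roles gives the following model.

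**Definition 1 (Mixed PABM).** Let $Z$ have rows $z_1,\dots,z_n\in\Delta$, let $\Lambda$ have rows $\lambda_1,\dots,\lambda_n\in(0,\infty)^K$, and let $\rho_n\in(0,1]$. The mixed PABM has edge probabilities
$$P_{ij}=\rho_nM_{ij}M_{ji},\qquad M_{ij}=\lambda_i^\top z_j,$$
assumed to be at most one. Vertex $i$ is *pure* if $z_i$ is a basis vector $e_k$. When all vertices are pure, the model is a PABM.

**Remark 1.** For $g\in(0,\infty)^K$, put
$$z_i^g=\frac{g\circ z_i}{g^\top z_i},\qquad \lambda_i^g=(g^\top z_i)\,\mathrm{diag}(g)^{-1}\lambda_i .$$
This change of units preserves $P$, the communities to which each vertex belongs, and the ranking of vertices by $z_{ik}/z_{i\ell}$. The same freedom occurs in degree-corrected mixed membership models. We call $\tilde Z$ *equivalent* to $Z$ if it equals some $Z^g$ after relabeling the communities.

A reference vertex $j$ fixes the units through the choice $g=\lambda_j$. We denote the result by $z_i^{[j]}$ and $\lambda_i^{[j]}$. These do not depend on the initial units, and $z_i^{[j]}$ is the distribution of the role of $i$ toward $j$, given that the two are adjacent.

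### 2.3 The Geometry of Mixed PABMs

In this subsection we absorb $\rho_n$ into $\Lambda$. Let $X$ have rows $x_i=z_i\otimes\lambda_i\in\Sigma$. Define the *membership ruling* and the *popularity ruling* through $x_j$ by
$$\mathcal S_j=z_j\otimes\mathbb R^K,\qquad \mathcal S_j'=\mathbb R^K\otimes\lambda_j .$$
For a pure vertex, $\mathcal S_j$ is the community subspace of Koo et al.

**Theorem 1 (The latent configuration).** *We have $P=X\Pi X^\top$, so the mixed PABM is a GRDPG with signature $(K(K+1)/2,\,K(K-1)/2)$. The only $K$-dimensional subspaces of $\Sigma$ containing $x_j$ are $\mathcal S_j$ and $\mathcal S_j'$. For all $i,j$ and $u\in\mathbb R^K$,*
$$\frac{x_i^\top\Pi\,(z_j\otimes(\lambda_j\circ u))}{x_i^\top\Pi x_j}=u^\top z_i^{[j]},\qquad \frac{x_i^\top\Pi\,(u\otimes\lambda_j)}{x_i^\top\Pi x_j}=\frac{u^\top\lambda_i}{M_{ij}}. \tag{1}$$

*Proof.* The factorization and (1) follow from $(a\otimes b)^\top\Pi(a'\otimes b')=(a^\top b')(b^\top a')$. Transposition has eigenvalue $1$ on symmetric matrices and $-1$ on skew-symmetric matrices, which gives the signature.

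The statement about subspaces is classical. Choose bases of the two factors in which $x_j=e_1\otimes e_1$. If $v$ and $x_j+v$ both lie in $\Sigma$, their minors on rows $\{1,k\}$ and columns $\{1,\ell\}$ give $v_{k\ell}=0$ and $v_{1\ell}v_{k1}=0$ for all $k,\ell\ge2$. Hence $v\in\mathcal S_j\cup\mathcal S_j'$. A subspace contained in the union of two subspaces is contained in one of them. ∎

By (1), a single membership ruling determines the memberships of all the vertices. That ruling may contain only one latent vector, so it has to be inferred from the rest of the configuration.

**Definition 2 (Visibility).** A subspace is *visible* if every quadratic form that vanishes at $x_1,\dots,x_n$ vanishes on it. The pair $(Z,\Lambda)$ is *regular* if $X$ has rank $K^2$, every community has a pure vertex, and some $\mathcal S_j$ is visible.

**Remark 2.** For every $Z$ and almost every $\Lambda$, the ruling $\mathcal S_j$ is visible for all but at most $\binom{K^2+1}{2}$ vertices. To see this, fix all popularities except $\lambda_j$. If a form vanishes at the other $x_i$ but not on $\mathcal S_j$, then it is nonzero at $x_j$ for almost every $\lambda_j$. So, almost everywhere, invisibility of $\mathcal S_j$ places $x_jx_j^\top$ outside the span of the other $x_ix_i^\top$. The number of such $j$ is at most the dimension of the symmetric matrices.

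The second ruling has statistical consequences. Call the convex cone generated by the $\lambda_i$ the *popularity cone*, and call it *simplicial* if $K$ linearly independent $\lambda_i$ generate it. In that case let $G$ have those generators as rows, and define the *dual* pair by
$$\lambda_i=\theta_iG^\top z_i^*,\qquad \lambda_i^*=\theta_iGz_i,\qquad \theta_i>0,\quad z_i^*\in\Delta .$$

**Theorem 2 (Identifiability).** *Let $(Z,\Lambda)$ be regular. If its popularity cone is simplicial and some $\mathcal S_j'$ is visible, then the regular pairs with the same $P$ have exactly two inequivalent membership matrices, $Z$ and $Z^*$. Otherwise all of them have a membership matrix equivalent to $Z$.*

*Proof.* Let $(\tilde Z,\tilde\Lambda)$ be regular with the same $P$. Both $X$ and $\tilde X$ have the column space of $P$, so $\tilde x_i=Qx_i$ for an invertible $Q$ with $Q^\top\Pi Q=\Pi$.

Choose $j$ for which $\tilde{\mathcal S}_j$ is visible. The minors of $Q^{-1}x$ are quadratic forms that vanish at every $\tilde x_i$. Thus $Q^{-1}\tilde{\mathcal S}_j\subset\Sigma$. This subspace is visible for $X$, and by Theorem 1 it is $\mathcal S_j$ or $\mathcal S_j'$. Applying (1) to both pairs gives an invertible $F$ such that, in the respective cases,
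$$\tilde z_i^{[j]}=Fz_i^{[j]}\ \text{ for all } i,\qquad\text{or}\qquad \tilde z_i^{[j]}=F\lambda_i/M_{ij}\ \text{ for all } i .$$

Because of the pure vertices, the $z_i^{[j]}$ and the $\tilde z_i^{[j]}$ both have convex hull $\Delta$. In the first case $F$ is therefore a permutation matrix. In the second case $\mathcal S_j'$ is visible and $F$ maps the popularity cone onto the nonnegative orthant, so the cone is simplicial. Then $FG^\top$ maps the orthant onto itself. It is a permutation matrix times a positive diagonal matrix, and $\tilde Z$ is equivalent to $Z^*$.

Conversely, the dual pair has $M^*_{ij}=\theta_iM_{ji}/\theta_j$, so it gives the same $P$. The generators are its pure vertices. Its latent vectors $x_i^*=G^{-\top}\lambda_i\otimes Gz_i$ are the images of the $x_i$ under an invertible linear map that sends $\mathcal S_j'$ to $\mathcal S_j^*$. It is therefore regular when some $\mathcal S_j'$ is visible. If $Z^*$ were equivalent to $Z$, each $\lambda_i$ would be proportional to a fixed linear image of $z_i$, and $X$ would have rank at most $K(K+1)/2<K^2$. ∎

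**Example 1.** Let $K=2$. Pair each of the memberships $e_1$, $e_2$, $(e_1+e_2)/2$ with each of three pairwise nonproportional popularity vectors, equally often. The affinity matrix of OSC is
$$n\,[X(X^\top X)^{-1}X^\top]_{ij}=(z_i^\top S_z^{-1}z_j)(\lambda_i^\top S_\lambda^{-1}\lambda_j),$$
where $S_z=Z^\top Z/n$ and $S_\lambda=\Lambda^\top\Lambda/n$. Since $S_z$ is not diagonal, pure vertices of different communities can have nonzero affinity. Both rulings are visible, because a binary quadratic form that vanishes on three lines is zero. A planar popularity cone of full dimension is always simplicial, so this model has exactly two regular community structures.

**Example 2.** Full rank and pure vertices alone do not limit the number of solutions to two. Let $K=2^r$ and take one vertex for each $(a,b)\in\{1,2\}^r\times\{1,2\}^r$, with
$$z=\bigotimes_se_{a_s},\qquad \lambda=\bigotimes_sGe_{b_s},\qquad G=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}.$$
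Then $X$ has rank $K^2$ and $P_{(a,b),(a',b')}=\prod_sG_{b_sa_s'}G_{b_s'a_s}$. Exchanging $a_s$ with $b_s$ on any fixed set of coordinates preserves $P$. This gives $K$ different partitions.

## 3 Algorithms

We now observe $A$ and estimate first the memberships, then the popularities. Call a subspace $\mathcal S$ *$\kappa$-visible* if every symmetric $H$ satisfies
$$\|\mathbb P_{\mathcal S}H\mathbb P_{\mathcal S}\|_F^2\le\kappa\Big(\frac1n\sum_i(x_i^\top Hx_i)^2+\frac{\log n}{n}\|H\|_F^2\Big). \tag{2}$$
Our quantitative counterpart of regularity consists of three conditions, for a constant $\kappa$.

- **(A1)** The entries of $\Lambda$ lie in $[1/\kappa,1]$, and $X^\top X\succeq(n/\kappa)I$.
- **(A2)** Every community has at least one pure vertex.
- **(A3)** The set $\mathcal V=\{j:\mathcal S_j\text{ is }\kappa\text{-visible}\}$ satisfies $\sum_{j\in\mathcal V}z_jz_j^\top\succeq(n/\kappa)I$.

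Random popularities provide (A1) and (A3) without any distributional assumption on the memberships.

**Proposition 1.** *Let $Z^\top Z\succeq\alpha nI$ for some $\alpha>0$. Let the $\lambda_i\in[\alpha,1]^K$ be independent, with $\mathbb E(\lambda_i^\top H\lambda_i)^2\ge\alpha\|H\|_F^2$ for every symmetric $K\times K$ matrix $H$. Then (A1) and (A3) hold with probability $1-O(n^{-1})$, for a constant $\kappa=\kappa(K,\alpha)$.*

Any fixed law with a density satisfies the moment condition for some $\alpha$.

### 3.1 Previous Work

Noroozi, Rimal and Pensky (2021) applied subspace clustering to the PABM, and Koo et al. introduced OSC. Exact recovery has since been proved for a refined spectral method by Yuan et al. (2025), and for the minimizer of a subspace loss by Bhadra, Tang and Sengupta (2025). Dreveton et al. (2025) characterized the optimal misclassification rate. All of these results require every vertex to be pure.

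Mixed memberships can be estimated by finding the corners of a simplex (Panov, Slavnov and Ushakov, 2017; Mao, Sarkar and Chakrabarti, 2021). Jin, Ke and Luo (2024) allow one degree parameter per vertex and remove it by taking ratios of eigenvectors. For that model Ke and Wang (2022) obtain rates that are optimal up to logarithms. With fixed $K$, comparable degrees and good conditioning, their vertexwise bound is of order
$$\delta_n=\sqrt{\frac{\log n}{n\rho_n}} .$$
These models have rank $K$ and do not contain the PABM. The model of Gopalan, Wang and Blei (2013) also gives each vertex a single popularity. We obtain the rate $\delta_n$ with $K$ unknown popularities per vertex.

We borrow several ideas. Ratios followed by corner finding come from Jin, Ke and Luo. We find the corners with the Successive Projection Algorithm (SPA), analyzed by Gillis and Vavasis (2014), which $K$ times selects the longest vector and projects all vectors onto its orthogonal complement. Differentiating vanishing polynomials at a data point is the idea of generalized PCA (Vidal, Ma and Sastry, 2005). Describing a variety by an inverse moment matrix is the method of Christoffel functions (Pauwels, Putinar and Lasserre, 2021). Finally, the transpose ambiguity in Theorem 2 is familiar for maps defined on all rank-one matrices or idempotents (Marcus and Moyls, 1959; Molnár, 2001).

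### 3.2 Algorithms for Membership Estimation

Let $\hat D$ and $\hat V$ contain the $K^2$ eigenvalues of $A$ of largest modulus and their eigenvectors. Let $y_i$ be the rows of $\sqrt n\,\hat V$, and put $\hat P=\hat V\hat D\hat V^\top$ and $\delta=\sqrt{\log n/\|A\|}$.

The $y_i$ lie near an unknown linear image of $\Sigma$. The difficulty is that they need not determine this image. More quadratic forms vanish on the latent vectors when the memberships are pure than when they are spread over $\Delta$, and between these extremes no spectral gap separates the minors from the other forms. We therefore weight each form by how nearly it vanishes, and search for just one ruling.

On symmetric matrices define $\mathcal M(N)=n^{-1}\sum_i(y_i^\top Ny_i)\,y_iy_i^\top$ and the norm
$$\phi(N)=\delta\,\big\langle N,(\mathcal M+\delta^2I)^{-1}N\big\rangle^{1/2}=\max_{H=H^\top\ne0}\frac{\delta\,\langle H,N\rangle}{\big(n^{-1}\sum_i(y_i^\top Hy_i)^2+\delta^2\|H\|_F^2\big)^{1/2}}. \tag{3}$$
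Let $\Phi_u$ be the positive semidefinite matrix with $v^\top\Phi_uv=\phi(u\odot v)^2$. Let $\mathcal W$ consist of the $K^4$ vectors $e_a$ and $e_a\pm e_b$, $a<b$, in $\mathbb R^{K^2}$.

**Algorithm 1: Ruling search.** The inputs are a vertex $j$ and a direction $w\in\mathcal W$.

1. Over $N\succeq0$ with $\operatorname{Tr}N=1$ and $Ny_j=0$, maximize to additive accuracy $\delta$ the concave function
$$w^\top Nw-\delta^{-1}\{\langle\Phi_{y_j},N\rangle+\phi(N)^2\}.$$
2. Let $v$ be a leading unit eigenvector of $N$. Let $U=[u_1\mid\cdots\mid u_K]$ contain orthonormal eigenvectors for the $K$ smallest eigenvalues of $\Phi_{y_j}+\Phi_v$.
3. Return $U$ and the score $s=\|y_j-UU^\top y_j\|+\max_{a,b}\phi(u_a\odot u_b)$.

Step 1 seeks a second point on a ruling through $y_j$. Step 2 intersects the tangent spaces at the two points. The next algorithm applies (1) to the result.

**Algorithm 2: Membership estimation.**

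1. For every $j$ and $w$, run Algorithm 1 and compute $r_i=U^\top\hat Dy_i/(y_j^\top\hat Dy_i)$ for all $i$. Discard the run if a denominator is zero.
2. Apply SPA to the $r_i$ to obtain $R=[r_{i_1}\mid\cdots\mid r_{i_K}]$. Let $h_i$ minimize $\|r_i-Rh\|$ over $h\in\Delta$, and put $t=s+\max_i\|r_i-Rh_i\|$.
3. For each $j$, keep the run with the smallest $t$. Denote its outputs by $t_j$ and $h_i^{[j]}$.
4. Return $\hat\jmath=\arg\min_jt_j$ and $\hat z_i=h_i^{[\hat\jmath]}$.

The semidefinite programs involve only $K^2\times K^2$ matrices, and the total running time is polynomial in both $n$ and $K$.

Theorem 2 suggests two ways to exclude the dual solution: the popularity cone may be far from simplicial, or the popularity rulings may be far from visible. We measure these by
$$\eta=\min_{|I|\le K}\ \max_i\ \operatorname{dist}\big(\lambda_i,\operatorname{cone}\{\lambda_m:m\in I\}\big),\qquad \omega=\min_{k<\ell}\Big(\frac1n\sum_iz_{ik}^2z_{i\ell}^2\Big)^{1/2}.$$
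Thus $\omega$ is small when some two communities overlap little.

**Theorem 3.** *There is a constant $C=C(K,\kappa)$ with the following property. Assume (A1)–(A3), $n\ge C$, $n\rho_n\ge C\log n$, and*
$$\eta\ge C\delta_n\qquad\text{or}\qquad\omega\le1/C. \tag{4}$$
*With probability at least $1-n^{-1}$, after relabeling the communities,*
$$\max_i\|\hat z_i-z_i^{[\hat\jmath]}\|_1\le C\delta_n .$$

The constant is uniform as the memberships range from entirely pure to entirely mixed, apart from $K$ pure vertices. An ordinary PABM has $\omega=0$, so under (A1)–(A3) rounding the $\hat z_i$ recovers every label at degrees of order $\log n$. The proof uses (A3) only to know that $\mathcal V$ is nonempty.

For $K\ge3$, condition (4) is mild. Suppose that the $\lambda_i$ are i.i.d. with support $[\alpha,1]^K$, where $0<\alpha<1$. The cone over this cube is $\{u:u_k\ge\alpha u_\ell\text{ for all }k\ne\ell\}$, which has $K(K-1)>K$ facets. Hence $\eta$ converges to a positive constant.

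### 3.3 Algorithm for Parameter Estimation

In an ordinary PABM, the popularities of community $k$ toward $\ell$ and those of $\ell$ toward $k$ can be multiplied by reciprocal constants. This leaves $\binom K2$ unidentifiable scale factors. Overlap removes all but the $K-1$ choices of units in Remark 1. The reason is that $z_i^{[j]}\propto\lambda_j\circ z_i$, so a mixed vertex $i$ compares the popularities of different reference vertices.

**Algorithm 3: Popularity estimation.** The input is the output of Algorithm 2. Let $i_1,\dots,i_K$ be the vertices selected in the run kept for $\hat\jmath$.

1. Among the sets $\mathcal J=\{j:t_j\le\tau\}$ with $\tau\in\{t_1,\dots,t_n\}$, choose one that minimizes $(\delta+\tau)/\sigma_K(\hat Z_{\mathcal J})$. Here $\hat Z_{\mathcal J}$ has rows $\hat z_j$, $j\in\mathcal J$, and $\sigma_K$ is the $K$th singular value.
2. For $j\in\mathcal J$, relabel its run so that the largest coordinate of $h_{i_k}^{[j]}$ is the $k$th, if this is possible. Let $\beta_j$ solve the linear program
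$$\min_\beta\ \max_i\|\beta\circ\hat z_i-(\beta^\top\hat z_i)h_i^{[j]}\|_\infty\quad\text{subject to}\quad\beta^\top\hat z_j=|\hat P_{jj}|^{1/2}.$$
3. For each $i$, let $\hat\lambda_i$ minimize $\sum_{j\in\mathcal J}\big(\hat P_{ij}/(\beta_j^\top\hat z_i)-\lambda^\top\hat z_j\big)^2$ over $\lambda\in\mathbb R^K$.

**Theorem 4.** *Join communities $k$ and $\ell$ when some vertex has $\min(z_{ik},z_{i\ell})\ge1/\kappa$, and suppose that the resulting graph on $[K]$ is connected. Under the hypotheses of Theorem 3, with $C=C(K,\kappa)$ sufficiently large, with probability at least $1-n^{-1}$ and after the same relabeling,*
$$\max_i\|\hat\lambda_i-\rho_n^{1/2}\lambda_i^{[\hat\jmath]}\|\le C\sqrt{\frac{\log n}{n}} .$$

Connectivity holds, for example, when one vertex has membership $(1/K,\dots,1/K)$, all other vertices are pure, and $\kappa\ge K$.

## 4 Lower Bounds

Define the loss
$$L(\hat Z,Z)=\min\ \max_i\|\hat z_i-z_i^g\|_1,$$
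where the minimum is over relabelings and over $g\in[1/\kappa,1]^K$. Theorem 3 gives $L\le C\delta_n$. Let $\mathcal C(a)$ be the class of pairs that satisfy (A1)–(A3) and have $\eta\ge a$.

**Theorem 5.** *Let $\kappa$ be sufficiently large in terms of $K$, and let $\log n/n\le\rho_n\le1/2$. There is a constant $c>0$ such that, for $K\ge3$, every estimator satisfies*

*(a) $\sup_{\mathcal C(c)}\Pr\{L(\hat Z,Z)\ge c\delta_n\}\ge1/2-o(1)$;*

*(b) $\sup_{\mathcal C(c\delta_n)}\Pr\{L(\hat Z,Z)\ge1/2\}\ge1/2-o(1)$.*

*For $K=2$, both statements hold on $\mathcal C(0)$. For every $K$, part (a) remains true with the added restriction $\omega\le n^{-1/2}$.*

Consequently, for $K\ge3$ and $n\rho_n\ge C\log n$, the minimax error on $\mathcal C(a)$ is of order one when $a\le c\delta_n$, and of order $\delta_n$ when $C\delta_n\le a\le c$. Algorithm 2 attains the latter rate without knowing $a$.

## 5 Discussion

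The orthogonal subspaces of the PABM are $K$ members of one ruling of a Segre variety. When communities overlap, the indefinite inner product takes over the role of orthogonality. It turns any one member of that ruling into coordinates for all the memberships, and the unknown popularities cost nothing in the rate.

The model has a second reading. If $i$ chooses $j$ with probability $\rho_n^{1/2}M_{ij}$, independently over ordered pairs, then $A$ records the reciprocated choices. The ratios $M_{ij}M_{jm}M_{mi}/(M_{ji}M_{mj}M_{im})$ do not depend on the units. Under Theorem 4 they are estimated uniformly to within $O(\delta_n)$. An undirected graph thus reveals the direction in which preferences tend to circulate.

Our guarantees assume fixed $K$, full rank, and popularities bounded away from zero. We have not optimized the constants or studied the algorithms numerically.

## Appendix: Proofs of Proposition 1 and Theorems 3, 4, and 5

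### Proof of Proposition 1

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If $0\preceq W_i\preceq bI$ are independent $d\times d$ matrices and $\sum_i\mathbb EW_i\succeq\mu I$, then $\sum_iW_i\succeq\mu I/2$ with probability at least $1-de^{-\mu/(8b)}$.

For a unit vector $u$ we have $\mathbb E(u^\top\lambda_i)^2\ge K^{-1}\mathbb E(u^\top\lambda_i)^4\ge\alpha/K$. Hence $\mathbb EX^\top X\succeq(\alpha^2n/K)I$, and the bound gives (A1).

Let $\mathcal Q$ be the quadratic form in parentheses in (2), and let $\mathcal Q_j(H)=\|\mathbb P_{\mathcal S_j}H\mathbb P_{\mathcal S_j}\|_F^2$. The moment condition gives
$$\mathbb E(x_j^\top Hx_j)^2\ge\alpha\|z_j\|^4\mathcal Q_j(H)\ge\alpha K^{-2}\mathcal Q_j(H).$$
Apply the Chernoff bound to the forms $H\mapsto(x_i^\top Hx_i)^2+C_0n^{-1}\log n\,\|H\|_F^2$, in coordinates in which their expected sum is the identity. We may take $\mu=1$ and $b=K^2/(C_0\log n)+1/n$. For large $C_0$ we obtain $n^{-1}\sum_j\mathcal Q_j\preceq C\mathcal Q$ with probability $1-O(n^{-1})$.

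It follows that $n^{-1}\sum_j\operatorname{Tr}(\mathcal Q^{-1}\mathcal Q_j)\le C'$, with $C'$ depending on $K$ and $\alpha$. Every $j$ whose trace is at most $\kappa$ belongs to $\mathcal V$. For $\kappa\ge2C'/\alpha$, at most $\alpha n/2$ vertices lie outside $\mathcal V$. Since $\|z_j\|\le1$, this gives $\sum_{j\in\mathcal V}z_jz_j^\top\succeq(\alpha n/2)I$. ∎

### Preliminary lemmas

From now on, $c$, $C$ and the constants in $O(\cdot)$ depend only on $K$ and $\kappa$, unless stated otherwise. A matrix is *well conditioned* if its singular values lie in $[c,C]$. For Theorems 3 and 4 we may assume that $\delta_n$ is smaller than any prescribed constant. By (A1), both $\|x_i\|$ and $M_{ij}$ lie in $[c,C]$.

We use two known bounds. Suppose that $P$ has fixed rank, its entries are of order $\rho_n$, its nonzero eigenvalues have modulus of order $n\rho_n$, and $n\rho_n\ge C\log n$. Let $V$ contain its eigenvectors for the nonzero eigenvalues. For large $n$, with probability at least $1-n^{-1}$, there is an orthogonal $W$ such that
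$$\|A-P\|\le C\sqrt{n\rho_n},\qquad \max_i\sqrt n\,\|e_i^\top(\hat V-VW)\|\le C\delta_n. \tag{5}$$
The first bound is Theorem 5.2 of Lei and Rinaldo (2015), together with $\|\mathbb EA-P\|=O(\rho_n)$. The second is Theorem 3.2 of Xie (2024), in the form given in Lemma 3.1 of Bhadra et al. (2025). Condition (A1) implies the hypotheses. The proofs of Theorems 3 and 4 are deterministic on the event (5).

**Lemma 1.** *We have $c\delta_n\le\delta\le C\delta_n$. With $J=\hat D/(n\rho_n)$, there is a well-conditioned $T$ such that*
$$\max_i\|y_i-Tx_i\|\le C\delta,\qquad T^\top JT=\Pi+O(\delta).$$

*Proof.* By (5), $\|A\|$ is of order $n\rho_n$. This gives the first claim and $\|J\|\le C$. Define $T$ by $\sqrt n\,VW=XT^\top$. Then $TX^\top XT^\top=nI$, so $T$ is well conditioned, and the rowwise bound follows from (5).

With $Y=\sqrt n\,\hat V$ we have $\hat P=\rho_nYJY^\top$, $\|\hat P-P\|\le2\|A-P\|$, and $\|Y-XT^\top\|\le C\sqrt n\,\delta$. Therefore $\|X(T^\top JT-\Pi)X^\top\|\le Cn\delta$, and (A1) gives the last claim. ∎

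Put $\bar y_i=Tx_i$, $\mathcal R_j=T\mathcal S_j$ and $\mathcal R_j'=T\mathcal S_j'$. Let $\mathcal L$ be the linear map on symmetric matrices for which $\mathcal L(yy^\top)$ lists the $2\times2$ minors of $T^{-1}y$. It annihilates $yy^\top$ for every $y\in T\Sigma$. By the Cauchy–Binet formula, $\|\mathcal LN\|$ is unchanged by orthogonal changes of basis in the two factors $\mathbb R^K$.

Polarizing the minors gives two identities. First, for unit vectors $a,b$ and any $x$,
$$\|\mathcal L(T(a\otimes b)\odot Tx)\|=\tfrac12\|(I-aa^\top)\,x\,(I-bb^\top)\|_F. \tag{6}$$
Indeed, for $a=b=e_1$ the only nonzero entries on the left are $x_{k\ell}/2$ with $k,\ell\ge2$. The right side is half the distance from $x$ to $a\otimes\mathbb R^K+\mathbb R^K\otimes b$. Second,
$$\mathcal L\big(T(e_1\otimes p)\odot T(q\otimes e_1)\big)=\big(-\tfrac12q_kp_\ell\big)_{k,\ell\ge2}. \tag{7}$$
Here the displayed entries belong to rows $\{1,k\}$ and columns $\{1,\ell\}$, and all other entries vanish.

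**Lemma 2.**

*(i) $c\|\mathcal LN\|\le\phi(N)\le\|N\|_F$ for every symmetric $N$.*

*(ii) If $j\in\mathcal V$ and $u,v\in\mathcal R_j$, then $\phi(u\odot v)\le C\delta\|u\|\|v\|$.*

*(iii) Every $\mathcal R_j'$ contains a unit vector $u$ with $\phi(uu^\top)\ge c\delta/(\omega+\delta)$.*

*Proof.* The upper bound in (i) is immediate from (3). Since $|y_i^\top Hy_i-\bar y_i^\top H\bar y_i|\le C\delta\|H\|_F$, replacing $y_i$ by $\bar y_i$ changes the denominator in (3) by a bounded factor. We make this replacement.

For the lower bound in (i), let $H$ represent a coordinate of $\mathcal L$. The sum in the denominator then vanishes.

For (ii), apply (2) to $T^\top HT$ and use $\log n/n\le C\delta^2$. This bounds $|u^\top Hv|$ by $C\|u\|\|v\|$ times the denominator.

For (iii), take $k,\ell$ attaining $\omega$, and define $H$ by $(Tx)^\top H(Tx)=(e_k^\top x\mathbf 1)(e_\ell^\top x\mathbf 1)$. At $x_i$ this equals $z_{ik}z_{i\ell}(\mathbf 1^\top\lambda_i)^2$, so the denominator is at most $C(\omega+\delta)$. At $x=\mathbf 1\otimes\lambda_j$ it is at least $c$. ∎

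The next two lemmas show that a small score certifies a ruling, and that a $\kappa$-visible membership ruling is found.

**Lemma 3.** *In every run of Algorithm 1, the range of $U$ is within $C(s+\delta)$ of $\mathcal R_j$ or of $\mathcal R_j'$.*

*Proof.* Put $\epsilon=s+\delta$. We may assume that $\epsilon$ is small, since otherwise the claim is trivial. By Lemma 2(i), $\|\mathcal L(u\odot v)\|\le C\epsilon$ for all unit vectors $u,v$ in the range. This property survives moving the subspace by $O(\epsilon)$.

Since $\bar y_j$ is within $O(\epsilon)$ of the range, we first move the subspace by $O(\epsilon)$ so that it contains $\bar y_j$. By (6), its unit vectors are then within $O(\epsilon)$ of $\mathcal R_j+\mathcal R_j'$. Projecting onto that sum is a second move of size $O(\epsilon)$, which preserves the dimension and fixes $\bar y_j$.

Choose orthonormal bases of the factors in which $z_j$ and $\lambda_j$ are multiples of $e_1$. The preimage of the moved subspace under $T$ is spanned by $e_1\otimes e_1$ and a $(K-1)$-dimensional space of vectors
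$$e_1\otimes p+q\otimes e_1,\qquad p,q\perp e_1 .$$
On the unit sphere of the latter space, (7) gives $\|p\|\|q\|\le C\epsilon$, while $\|p\|^2+\|q\|^2=1$. Thus $\|p\|-\|q\|$ never vanishes. This function is continuous and even, so it has constant sign. Consequently either $\|q\|\le C\epsilon$ throughout or $\|p\|\le C\epsilon$ throughout. These are the two alternatives. ∎

**Lemma 4.** *If $j\in\mathcal V$, then for some $w\in\mathcal W$ the range of $U$ is within $C\delta$ of $\mathcal R_j$, and $s\le C\delta$.*

*Proof.* Use the bases from Lemma 3 and write $f_{k\ell}=T(e_k\otimes e_\ell)$. Let
$$\pi(v)=v-\frac{y_j^\top v}{y_j^\top\bar y_j}\,\bar y_j,\qquad \mathcal E=\pi\mathcal R_j\subset\mathcal R_j,\qquad \mathcal E'=\pi\mathcal R_j'\subset\mathcal R_j' .$$
The map $\pi$ is a bounded projection onto $y_j^\perp$. The vectors $\pi f_{1\ell}$, $\ell\ge2$, form a basis of $\mathcal E$, and the $\pi f_{k1}$, $k\ge2$, form a basis of $\mathcal E'$. They differ from $f_{1\ell}$ and $f_{k1}$ by bounded multiples of $f_{11}$, so together they are the columns of a well-conditioned matrix.

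By (7), the vectors $\mathcal L(\pi f_{1\ell}\odot\pi f_{k1})$ are orthogonal and have norm $1/2$. Hence
$$\|N'\|_F\le C\|\mathcal LN'\|\quad\text{for all }N'\in\operatorname{span}\{a\odot a':a\in\mathcal E,\ a'\in\mathcal E'\}. \tag{8}$$
A unit vector $v\perp y_j$ is fixed by $\pi$. For such a vector, (6) and Lemma 2(i) give
$$\operatorname{dist}(v,\mathcal E+\mathcal E')\le C\operatorname{dist}(v,\mathcal R_j+\mathcal R_j')\le C\{\phi(y_j\odot v)+\delta\}. \tag{9}$$

*The choice of $w$.* The matrix $\Gamma=\mathbb P_{\mathcal E}-\mathbb P_{\mathcal E'}$ has trace zero and norm at least $c$. The numbers $w^\top\Gamma w$, $w\in\mathcal W$, sum to $(2K^2-1)\operatorname{Tr}\Gamma=0$. Their largest modulus is at least $\max_{a,b}|\Gamma_{ab}|$. So for some $w$,
$$\mu:=\|\mathbb P_{\mathcal E}w\|^2\ge\|\mathbb P_{\mathcal E'}w\|^2+c .$$
Let $v_0=\mathbb P_{\mathcal E}w/\sqrt\mu$. The matrix $v_0v_0^\top$ is feasible in Step 1, and by Lemma 2(i) and (ii) its objective value is at least $\mu-C\delta$.

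*Step 1.* Let $N=\sum_m\gamma_mv_mv_m^\top$, with $\gamma_m>0$, be the spectral decomposition of the returned matrix. Put
$$\epsilon^2=\sum_m\gamma_m\phi(y_j\odot v_m)^2+\phi(N)^2 .$$
Write the orthogonal projection of $v_m$ onto $\mathcal E+\mathcal E'$ as $a_m+a_m'$, with $a_m\in\mathcal E$ and $a_m'\in\mathcal E'$. Both parts are bounded. By (9) and the Cauchy–Schwarz inequality,
$$N=N_1+N_2+2\sum_m\gamma_m\,a_m\odot a_m'+O(\epsilon+\delta),$$
where $N_1=\sum_m\gamma_ma_ma_m^\top$ and $N_2=\sum_m\gamma_ma_m'a_m'^\top$.

Now $\mathcal LN_1=\mathcal LN_2=0$ and $\|\mathcal LN\|\le C\epsilon$. By (8), the cross term is $O(\epsilon+\delta)$. Thus $N=N_1+N_2+O(\epsilon+\delta)$, and $\operatorname{Tr}N_1+\operatorname{Tr}N_2=1+O(\epsilon+\delta)$. It follows that
$$w^\top Nw\le\mu\operatorname{Tr}N_1+(\mu-c)\operatorname{Tr}N_2+C(\epsilon+\delta)\le\mu-c\operatorname{Tr}N_2+C(\epsilon+\delta).$$
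Near-optimality gives $w^\top Nw-\epsilon^2/\delta\ge\mu-C\delta$. Combining the two inequalities,
$$c\operatorname{Tr}N_2+\epsilon^2/\delta\le C(\epsilon+\delta).$$
Hence $\epsilon=O(\delta)$ and $\operatorname{Tr}N_2=O(\delta)$, so $N=N_1+O(\delta)$.

*Step 2.* The leading eigenvalue of $N$ is at least $K^{-2}$, so $v$ is within $O(\delta)$ of $\mathcal E$. Expanding in the basis $\pi f_{1\ell}$ gives $v=T(z_j\otimes b)+O(\delta)$, where $b$ is bounded and its component orthogonal to $\lambda_j$ has norm at least $c$.

By Lemma 2, $u^\top(\Phi_{y_j}+\Phi_v)u\le C\delta^2$ for every unit $u\in\mathcal R_j$. By the Courant–Fischer theorem, the same holds for every unit $u$ in the range of $U$. For such a $u$, let
$$E=\Big(I-\frac{z_jz_j^\top}{\|z_j\|^2}\Big)\,x,\qquad\text{where } x=T^{-1}u \text{ is viewed as a } K\times K\text{ matrix}.$$
Lemma 2(i) and (6) show that each row of $E$ is within $O(\delta)$ of the line through $\lambda_j$ and also of the line through $b$. These lines make an angle of at least $c$, so $E=O(\delta)$. Therefore the range of $U$ is within $C\delta$ of $\mathcal R_j$. The bound on $s$ follows from $\bar y_j\in\mathcal R_j$ and Lemma 2(i) and (ii). ∎

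### Proof of Theorem 3

We use the following consequence of Theorem 3 of Gillis and Vavasis (2014). Let $F$ be a well-conditioned $K\times K$ matrix. Let the vectors $\zeta_i\in\Delta$ include $e_1,\dots,e_K$, and suppose that $\max_i\|r_i-F\zeta_i\|\le\epsilon\le c$. Then SPA returns $R=F+O(\epsilon)$, up to a permutation of the columns.

Fix a run and let $\delta\le\epsilon\le c$. Suppose first that the range of $U$ is within $\epsilon$ of $\mathcal R_j$. Then $u_a=T(z_j\otimes(\lambda_j\circ F_a))+O(\epsilon)$, where the $F_a$ are the rows of a well-conditioned matrix $F$. Replacing $\hat D$ by $J$ does not change $r_i$, and $y_j^\top Jy_i=M_{ij}M_{ji}+O(\delta)\ge c$. Lemma 1 and (1) give
$$r_i=Fz_i^{[j]}+O(\epsilon).$$
By (A2), the guarantee for SPA applies. After relabeling, the choice $h=z_i^{[j]}$ has residual $O(\epsilon)$, and $R$ is well conditioned. Hence
$$t\le s+C\epsilon,\qquad\max_i\|h_i-z_i^{[j]}\|_1\le C\epsilon. \tag{10}$$
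Together with Lemma 4, this shows that
$$t_j\le C_1\delta\quad\text{for every }j\in\mathcal V. \tag{11}$$

Now fix any constant $C_*$, allow the other constants to depend on it, and consider a run with $t\le C_*\delta$. By Lemma 3, the range of $U$ is within $C\delta$ of $\mathcal R_j$ or of $\mathcal R_j'$. Suppose it is the latter. This has two consequences.

First, the second identity in (1) gives $r_i=F\lambda_i/M_{ij}+O(\delta)$ with $F$ well conditioned. All residuals are at most $C_*\delta$, so every $\lambda_i$ is within $O(\delta)$ of the cone generated by $\lambda_{i_1},\dots,\lambda_{i_K}$. Thus $\eta\le C\delta$.

Second, $s\le C_*\delta$ and Lemma 2(i) give $\phi(uu^\top)\le C\delta$ for all unit $u\in\mathcal R_j'$. By Lemma 2(iii), $\omega+\delta\ge c$.

These two conclusions contradict (4) when the constant in the theorem is large enough in terms of $C_*$. So (10) applies, and
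$$t_j\le C_*\delta\quad\Longrightarrow\quad\max_i\|h_i^{[j]}-z_i^{[j]}\|_1\le C\delta\ \text{ after relabeling}. \tag{12}$$
Since $\mathcal V$ is nonempty, (11) gives $t_{\hat\jmath}\le C_1\delta$. Taking $C_*=C_1$ completes the proof. ∎

### Proof of Theorem 4

Pass to the labels and units of $\hat\jmath$, so that $\hat z_i=z_i+O(\delta)$. This multiplies $Z$ and $\Lambda$ on both sides by well-conditioned diagonal matrices and does not change the $z_i^{[j]}$. Divide $\hat P$ by $\rho_n$, and divide $\beta_j$ and $\hat\lambda_i$ by $\rho_n^{1/2}$. By Lemma 1 we then have $\hat P_{ij}=M_{ij}M_{ji}+O(\delta)$ for all $i,j$.

By (A3) and (11), the choice $\tau=\max_{j\in\mathcal V}t_j$ gives a value of at most $C\delta/\sqrt n$ in Step 1. We always have $\sigma_K(\hat Z_{\mathcal J})\le\sqrt n$. The selected set therefore satisfies
$$\tau\le C_*\delta,\qquad\sigma_K(\hat Z_{\mathcal J})\ge c\sqrt n,$$
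with $C_*=C_*(K,\kappa)$. So (12) applies to every $j\in\mathcal J$. Since $\hat z_{i_k}=e_k$, we have $z_{i_k}^{[j]}=e_k+O(\delta)$, and Step 2 aligns the labels correctly.

Fix $j\in\mathcal J$. Because $\lambda_j\circ z_i=M_{ji}z_i^{[j]}$, the vector $\lambda_j$ times a suitable factor $1+O(\delta)$ is feasible for the linear program and has value $O(\delta)$. Write $\beta_j=\lambda_j\circ g$ and $\epsilon=\delta(1+\|g\|_\infty)$. Optimality and feasibility give
$$M_{ji}\,z_{ik}^{[j]}\,\big|g_k-g^\top z_i^{[j]}\big|\le C\epsilon\ \text{ for all } i,k,\qquad g^\top z_j^{[j]}=1+O(\epsilon).$$
The first relation gives $|g_k-g_\ell|\le C\epsilon$ whenever $k$ and $\ell$ are joined, and hence for all $k,\ell$. The second then gives $\|g-\mathbf 1\|_\infty\le C\delta(1+\|g\|_\infty)$. For small $\delta$ this implies $\beta_j=\lambda_j+O(\delta)$.

Consequently $\hat P_{ij}/(\beta_j^\top\hat z_i)=M_{ij}+O(\delta)=\lambda_i^\top\hat z_j+O(\delta)$ for all $i$ and all $j\in\mathcal J$. The least squares error in Step 3 is at most $C\delta\sqrt n/\sigma_K(\hat Z_{\mathcal J})\le C\delta$. Multiplying by $\rho_n^{1/2}$ gives the theorem. ∎

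### Proof of Theorem 5

*Designs.* Let $\mathcal F=\{(e_k+e_\ell)/2:k\le\ell\}$ and $G=(I+\mathbf 1\mathbf 1^\top)/2$. A vertex of type $(f,f')$ has membership $f$ and popularity $Gf'$. Divide the vertices as evenly as possible among the types in $\mathcal F_0\times\mathcal F$, where $\mathcal F_0$ is either $\mathcal F$ or $\{e_1,\dots,e_K\}$. We then allow two vertices to be altered, keeping their popularities in $[1/4,1]^K$.

For large $n$, these designs satisfy (A1)–(A3) with a constant that depends only on $K$. Indeed, each type contains at least $cn$ unaltered vertices, and the types $(e_k,e_\ell)$ give a basis of $\mathbb R^{K^2}$. No nonzero quadratic form vanishes on $\mathcal F$, so (2) holds for every ruling $f\otimes\mathbb R^K$ with $f\in\mathcal F_0$.

*Making $\eta$ positive.* Let $K\ge3$, $0<\epsilon\le1/4$, and $p_\epsilon=(e_1+e_2)/2-\epsilon e_3$. Giving one vertex the popularity $Gp_\epsilon$ makes $\eta\ge c\epsilon$. To see this, apply $G^{-1}$ and consider any $K$ of the resulting vectors. If they are $e_1,\dots,e_K$, then $p_\epsilon$ is at distance $\epsilon$ from their cone. Otherwise they omit some $e_k$. The functional $u\mapsto u_k-2\sum_{\ell\ne k}u_\ell$ equals one at $e_k$ and is nonpositive on the rest of $\mathcal F\cup\{p_\epsilon\}$. So $e_k$ is at distance at least $c$ from their cone.

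*A hidden alteration is undetectable.* Fix a design and a set $I$ of at least $cn$ vertices. For $i\in I$, alter the parameters of $i$ by $O(\epsilon)$, and let $\xi_i$ be the resulting likelihood ratio. Only edges at $i$ are affected. Their probabilities lie in $[\rho_n/16,1/2]$ and change by $O(\rho_n\epsilon)$. Two different vertices share one potential edge, so under the unaltered law
$$\mathbb E\xi_i^2\le e^{Cn\rho_n\epsilon^2},\qquad\mathbb E\xi_i\xi_{i'}\le1+C\rho_n\epsilon^2\quad(i\ne i').$$
Take $\epsilon=c_0\delta_n$ with $c_0$ small. The $\chi^2$ divergence of the uniform mixture over $I$ from the unaltered law is at most
$$n^{Cc_0^2}/|I|+C\log n/n=o(1).$$
Their total variation distance therefore tends to zero.

*Part (a).* Use $\mathcal F_0=\{e_1,\dots,e_K\}$. If $K\ge3$, give one fixed vertex the popularity $Gp_{1/4}$, so that $\eta\ge c$. Compare this design with the mixture in which a random other vertex of membership $e_1$ receives membership $(1-\epsilon)e_1+\epsilon e_2$. All these designs have $\omega\le n^{-1/2}$.

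Before the alteration, the chosen vertex has the same membership as another vertex of community 1. Afterward, their memberships differ by at least $2\epsilon/\kappa$ in $\ell_1$, in all permitted units. No estimate can have loss below $\epsilon/(2\kappa)$ for both designs. The total variation bound now gives (a).

*Part (b).* Use $\mathcal F_0=\mathcal F$, and form a second design by replacing each type $(f,f')$ with $(f',f)$. Since $G$ is symmetric, this transposes $M$ and preserves $P$.

Consider vertices whose original types are $(e_1,e_1)$ and $(e_1,e_2)$. In any units, their memberships are equal in the first design and at $\ell_1$ distance two in the second. No estimate can have loss below $1/2$ for both designs. This proves (b) for $K=2$.

For $K\ge3$, in each design change the popularity of one random vertex from $G(e_1+e_2)/2$ to $Gp_\epsilon$. The memberships are unchanged, and now $\eta\ge c\delta_n$. Both mixtures are within $o(1)$ of the same law in total variation, which proves (b). ∎

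## References

Airoldi, E., Blei, D., Fienberg, S. and Xing, E. (2008). Mixed membership stochastic blockmodels. *J. Mach. Learn. Res.* 9.

Bhadra, S., Tang, M. and Sengupta, S. (2025). A unified framework for community detection and model selection in blockmodels. arXiv:2505.22459.

Dreveton, M., Liu, S., Grossglauser, M. and Thiran, P. (2025). Optimal graph clustering without edge density signals. arXiv:2510.21669.

Gillis, N. and Vavasis, S. (2014). Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE Trans. Pattern Anal. Mach. Intell.* 36.

Gopalan, P., Wang, C. and Blei, D. (2013). Modeling overlapping communities with node popularities. *NIPS* 26.

Jin, J., Ke, Z. T. and Luo, S. (2024). Mixed membership estimation for social networks. *J. Econometrics* 239.

Ke, Z. T. and Wang, J. (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

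Koo, J., Tang, M. and Trosset, M. (2021). Popularity adjusted block models are generalized random dot product graphs. arXiv:2109.04010.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Mao, X., Sarkar, P. and Chakrabarti, D. (2021). Estimating mixed memberships with sharp eigenvector deviations. *J. Amer. Statist. Assoc.* 116.

Marcus, M. and Moyls, B. (1959). Transformations on tensor product spaces. *Pacific J. Math.* 9.

Molnár, L. (2001). A Wigner-type theorem on symmetry transformations in Banach spaces. *Publ. Math. Debrecen* 58.

Noroozi, M., Rimal, R. and Pensky, M. (2021). Estimation and clustering in popularity adjusted block model. *J. R. Stat. Soc. B* 83.

Panov, M., Slavnov, K. and Ushakov, R. (2017). Consistent estimation of mixed memberships with successive projections. arXiv:1707.01350.

Pauwels, E., Putinar, M. and Lasserre, J.-B. (2021). Data analysis from empirical moments and the Christoffel function. *Found. Comput. Math.* 21.

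Rubin-Delanchy, P., Cape, J., Tang, M. and Priebe, C. (2022). A statistical interpretation of spectral embedding: the generalised random dot product graph. *J. R. Stat. Soc. B* 84.

Sengupta, S. and Chen, Y. (2018). A block model for node popularity in networks with community structure. *J. R. Stat. Soc. B* 80.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vidal, R., Ma, Y. and Sastry, S. (2005). Generalized principal component analysis (GPCA). *IEEE Trans. Pattern Anal. Mach. Intell.* 27.

Xie, F. (2024). Entrywise limit theorems for eigenvectors of signal-plus-noise matrix models with weak signals. *Bernoulli* 30.

Yuan, Q., Liu, B., Li, D. and Xue, L. (2025). Strongly consistent community detection in popularity adjusted block models. arXiv:2506.07224.
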